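# A Short Proof of the Choo–Kim Convergence Criterion for Belief Propagation on a Three-Node Biological Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The link weights of a biological network can be inferred from perturbation data by an approximate belief propagation algorithm. For a network with three nodes, two perturbations, and weights in $\{-1,0,1\}$, Choo and Kim gave a condition on the data and the cost parameters under which the algorithm converges from all initial messages. In this paper, we derive their theorem from a single Lipschitz estimate for a map of probability mass functions on three points. The same argument gives a unique fixed point and a geometric rate under a shorter and weaker condition. A numerical example compares the two conditions.

## 1. Introduction

Perturbation experiments seldom determine a unique network of interactions among genes or proteins. Molinelli et al. [1] therefore treated the link weights as discrete random variables and approximated their marginal probability mass functions (PMFs) by belief propagation (BP). Their algorithm uses a Gaussian approximation of the messages, which had been applied to gene networks in [2]. The marginals are read off from the limits of the messages, so one needs to know when these limits exist.

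Convergence conditions for the exact sum-product updates are given in [3, 4], but the Gaussian approximation leads to different updates. Choo and Kim [5] studied these for a network with three nodes, two perturbations, and three weight values. Their main result [5, Theorem 9] is an explicit sufficient condition for convergence, and we know of no other proof of it. Their argument works with twelve unnormalized message values. It bounds the normalization constants, shows that a cube is invariant, and estimates the partial derivatives of the update on that cube.

In this paper, we prove the same theorem by following the normalized messages. Each update is then a map from the triangle of PMFs on three points to itself. Invariance is automatic, the denominator in the update is at least one, and a single differentiation along a segment gives the contraction. We use no lemma of [5].

The general devices are known. Proving convergence of BP by bounding a derivative, after removing the irrelevant scale of the messages, is the method of Mooij and Kappen [4]. Comparing Gibbs distributions in total variation by differentiating their exponents is familiar from work on Dobrushin's uniqueness theorem, notably Simon [6]. Our contribution is the estimate in Lemma 2 and the observation that it suffices under the condition of [5].

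## 2. Preliminaries

We recall the scheme of [5] for the two links entering the measured node $x_1$, omitting the subscript that names this node. Throughout,
$$v\in\{1,2\},\qquad j\in\{2,3\},\qquad w\in\{-1,0,1\}$$
denote a perturbation, the source node of a link, and a weight value. The data are real numbers $x_1^v,x_2^v,x_3^v$, where $x_1^v$ lies in the range $(-1,1)$ of $\phi=\tanh$. The cost parameters $\beta,\lambda$ are positive, and we write $q=e^{-\lambda}$.

Let $S$ be the set of PMFs on $\{-1,0,1\}$, with distance $\|P-P'\|=\sum_w|P(w)-P'(w)|$. For real numbers $a,b,c$ and a PMF $P\in S$ with mean $m$ and variance $V$, define
$$R(P)(w)=\exp\left[-\frac{(a-wb-mc)^2}{D}\right],\qquad D=1+2c^2V\ge 1. \tag{1}$$
We write $R_j^v$ for this map when
$$(a,b,c)=\sqrt\beta\,\bigl(\phi^{-1}(x_1^v),\ x_j^v,\ x_{5-j}^v\bigr). \tag{2}$$
A nonzero triple $\rho$ of nonnegative numbers is normalized by
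$$N(\rho)(w)=\frac{q^{|w|}\rho(w)}{q\rho(-1)+\rho(0)+q\rho(1)}. \tag{3}$$
The iterative scheme [5, (43), (47)–(49)] is then
$$P_{j,n}^v=N\bigl(\rho_{j,n}^{3-v}\bigr),\qquad \rho_{j,n+1}^v=R_j^v\bigl(P_{5-j,n}^v\bigr)\qquad(n\ge0). \tag{4}$$
Collecting the twelve numbers $\rho_{j,n}^v(w)$ in a vector $\mathbf X^{(n)}$, we write (4) as $\mathbf X^{(n+1)}=\Phi(\mathbf X^{(n)})$.

Formula (3) is undefined at the zero triple. To include every initial vector in $[0,1]^{12}$, we let $N(0)$ be an arbitrary fixed PMF. This convention is used only at $n=0$, because (1) is positive.

Finally, we recall the constants of [5, (53), (69)]. Put
$$U_j^v=\frac{1}{1+2q}\exp\left[\beta\bigl(|\phi^{-1}(x_1^v)|+|x_j^v|+2|x_{5-j}^v|\bigr)^2\right]. \tag{5}$$
For a given pair $(v,j)$, abbreviate
$$U=U_{5-j}^v,\qquad x=|x_{5-j}^v|,\qquad A=|\phi^{-1}(x_1^v)|+|x_j^v|+qUx,\qquad y=2\beta(qUx)^2,$$
and put
$$C_j^v=\frac{2AUx\,\bigl[1+2\beta qU(2+qU)x^2\bigr]+2\beta A^2U(1+2qU)x^2}{(1-y)^2}, \tag{6}$$
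with $C_j^v=\infty$ if $y=1$. Theorem 9 of [5] asserts that $\mathbf X^{(n)}$ converges for every $\mathbf X^{(0)}\in[0,1]^{12}$ if
$$\sqrt6\,\beta q\,\max_{v,j}C_j^v<1 \tag{7}$$
and a further inequality [5, (84)] holds. We will not need that further inequality.

## 3. Results

We first eliminate the unnormalized messages and then show that the remaining scheme is a contraction.

### 3.1. Iterative Scheme for the Normalized Messages

Let $T=N\circ R$ and $T_j^v=N\circ R_j^v$. These are smooth maps from $S$ to $S$, and (4) gives
$$P_{j,n+1}^{3-v}=T_j^v\bigl(P_{5-j,n}^v\bigr). \tag{8}$$
So each new PMF depends on one old PMF, and it is enough to study the single map $T$.

### 3.2. A Sufficient Condition for Convergence

We use the Banach fixed-point theorem in the following form (see, e.g., [7]).

**Theorem 1.** *Let $(M,d)$ be a nonempty complete metric space, and let $\Psi:M\to M$ have Lipschitz constant $k<1$. Then $\Psi$ has a unique fixed point $\xi_*$, and $d(\Psi^n(\xi),\xi_*)\le k^n d(\xi,\xi_*)$ for all $\xi\in M$ and $n\ge0$.*

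**Lemma 2.** *For all real $a,b,c$ and all $P,P'\in S$,*
$$\|T(P)-T(P')\|\le\frac{8}{\sqrt e}\,\frac{q\,|bc|}{1+2q}\,e^{(|a|+|b|+2|c|)^2}\,\|P-P'\|. \tag{9}$$

*Proof.* Let $P$ move at unit speed along a segment in $S$, and denote derivatives by dots, so that $\sum_w\dot P(w)=0$ and $\sum_w|\dot P(w)|=1$. Since $S$ is convex, it suffices to bound the speed of $Q=T(P)$ by the constant in (9).

Put $r=|a|+|b|+|c|$. As $|m|\le1$ and $D\ge1$, the values of $R(P)$ lie in $[e^{-r^2},1]$. Hence
$$Q(\pm1)\le p:=\frac{q\,e^{r^2}}{1+2q}. \tag{10}$$

Clearly $|\dot m|\le1$. Also $\dot V=\sum_w[(w-m)^2-2]\,\dot P(w)$ and $0\le(w-m)^2\le4$, so $|\dot V|\le2$ and $|\dot D|\le4c^2$. Expanding the square in (1) gives
$$Q(w)\propto q^{|w|}e^{hw-gw^2},\qquad h=\frac{2b(a-mc)}{D},\qquad g=\frac{b^2}{D}.$$
Using $D\ge1$ again, we get
$$|\dot h|+2|\dot g|\le 2|bc|\,|\dot m|+2|b|\,r\,|\dot D|\le2|bc|\,(1+4r|c|). \tag{11}$$

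Let $f(w)=\dot hw-\dot gw^2$, and let $E$ denote expectation under $Q$. Then $\dot Q(w)=Q(w)(f(w)-Ef)$, so $\|\dot Q\|=E|f-Ef|$. This quantity is unchanged when $f$ is replaced by $-f$, so we may assume $Ef\ge0$. Writing $t^+=\max(t,0)$, we have
$$\|\dot Q\|=2E\bigl[(f-Ef)^+\bigr]\le2E\bigl[f^+\bigr]\le2p\,\bigl(|\dot h|+2|\dot g|\bigr). \tag{12}$$
The last inequality follows from (10), because $f(0)=0$ and the linear term of $f$ is positive at no more than one of the points $\pm1$.

Finally, $1+t\le e^t$ with $t=2r|c|-\frac12$ gives $1+4r|c|\le2e^{2r|c|-1/2}$. Thus (10)–(12) yield
$$\|\dot Q\|\le\frac8{\sqrt e}\,\frac{q\,|bc|}{1+2q}\,e^{r^2+2r|c|},$$
and $r^2+2r|c|\le(r+|c|)^2$ completes the proof. $\square$

We can now prove the main result, which contains [5, Theorem 9].

**Theorem 3.** *Let $x_1^1,x_1^2\in(-1,1)$ and $\beta,\lambda>0$. Suppose that*
$$k:=\frac{8}{\sqrt e}\,\beta q\,\max_{v,j}\,U_j^v\,|x_2^vx_3^v|<1. \tag{13}$$
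*Then, for every $\mathbf X^{(0)}\in[0,1]^{12}$, the sequence $\mathbf X^{(n+1)}=\Phi(\mathbf X^{(n)})$ converges to the unique fixed point of $\Phi$, and each $P_{j,n}^v$ is within distance $2k^n$ of its limit. Condition (13) holds whenever the Choo–Kim condition (7) holds.*

*Proof.* Give $S^4$ the maximum of the four distances. It is complete and has diameter $2$. By (2), (5), and Lemma 2, every $T_j^v$ has Lipschitz constant at most $k$, and hence so does the map of $S^4$ defined by (8). By Theorem 1, there are PMFs $P_{j,*}^v$, independent of $\mathbf X^{(0)}$, with $\|P_{j,n}^v-P_{j,*}^v\|\le2k^n$. By continuity,
$$\rho_{j,n+1}^v=R_j^v\bigl(P_{5-j,n}^v\bigr)\longrightarrow R_j^v\bigl(P_{5-j,*}^v\bigr).$$
The limit vector is positive, so $\Phi$ is continuous there and fixes it. There is no other fixed point, since all sequences have this limit.

Now assume (7). Fix $(v,j)$ and put $z=2\beta qU|x_2^vx_3^v|$, in the notation of (6). Discarding nonnegative terms in (6) gives
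$$\frac1{\sqrt6}>\beta q\,C_j^v\ge(z+y)\,\frac{1+y}{(1-y)^2}.$$
The right side would exceed $1$ if $y\ge1$. So $y<1$, and therefore $z<1/\sqrt6$. Since $e>8/3$, we conclude that
$$k=\frac4{\sqrt e}\max_{v,j}z<\frac4{\sqrt{6e}}<1.\qquad\square$$

*Remark 4.* The approximate marginal PMF of the link from $x_j$ to $x_1$ is $N(\rho_{j,n}^1\rho_{j,n}^2)$, with the product taken pointwise. It converges under (13), because the limiting messages are positive. Interchanging the nodes $x_1$ and $x_2$ in the hypotheses and conclusions gives the corresponding results for the links entering $x_2$.

*Remark 5.* Passing to $S$ also takes care of the normalization constants. In the proof of [5, Lemma 8], the denominator of (3) is held fixed during differentiation, although it depends on the messages. With this dependence included, $\Phi(\varepsilon\mathbf X)=\Phi(\mathbf X)$ for $0<\varepsilon\le1$, so $\Phi$ cannot be Lipschitz on $(0,1]^{12}$ unless it is constant there. In our proof, the derivative of the normalization constant is accounted for by the term $Ef$.

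## 4. Numerical Example

Consider the data of [5, Figure 6(a)]:
$$(x_1^1,x_2^1,x_3^1)=(0.7059,\ 0.6807,\ -0.4108),\qquad (x_1^2,x_2^2,x_3^2)=(0.4996,\ 0.5448,\ 0.6262).$$

*Step 1* (bound for the contraction constant). Here $0.87<\phi^{-1}(x_1^1)<0.88$ and $0<\phi^{-1}(x_1^2)<0.55$, so each sum squared in (5) is less than $2.7$. Since $|x_2^vx_3^v|<0.35$ and $q/(1+2q)<1/3$, we obtain
$$k<0.57\,\beta\,e^{7.29\beta}\qquad\text{for every }\lambda>0. \tag{14}$$

*Step 2* (rate of convergence). For the parameters $(\beta,\lambda)=(0.0226,\,0.0170)$ used in [5], (14) gives $k<0.016$. After six iterations, each normalized message is therefore within $10^{-10}$ of its limit, whatever the initial values.

*Step 3* (comparison of the conditions). For $(\beta,\lambda)=(0.25,\,0.0170)$, (14) gives $k<0.89$, so the scheme still converges. For $(v,j)=(1,3)$ we have $qU>1$, $x>0.68$, and $A>1.9$. If (7) held, then $y<1$ as in the proof of Theorem 3, and (6) would give
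$$\beta q\,C_3^1\ge2\beta A\,qUx>0.64>1/\sqrt6,$$
a contradiction. Thus (13) is strictly weaker than (7).

## 5. Conclusions and Future Work

For the three-node network with two perturbations and three weight values, the convergence theorem of Choo and Kim follows from one estimate on the triangle of PMFs, and their two inequalities can be replaced by the single condition (13). In larger networks an update depends on several incoming PMFs. We have not treated that case, which would require a version of Lemma 2 that sums their influences.

## References

[1] E. J. Molinelli, A. Korkut, W. Wang et al., "Perturbation biology: inferring signaling networks in cellular systems," *PLoS Computational Biology*, vol. 9, no. 12, Article ID e1003290, 2013.

[2] A. Braunstein, A. Pagnani, M. Weigt, and R. Zecchina, "Inference algorithms for gene networks: a statistical mechanics analysis," *Journal of Statistical Mechanics: Theory and Experiment*, vol. 2008, Article ID P12001, 2008.

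[3] A. T. Ihler, J. W. Fisher III, and A. S. Willsky, "Loopy belief propagation: convergence and effects of message errors," *Journal of Machine Learning Research*, vol. 6, pp. 905–936, 2005.

[4] J. M. Mooij and H. J. Kappen, "Sufficient conditions for convergence of the sum-product algorithm," *IEEE Transactions on Information Theory*, vol. 53, no. 12, pp. 4422–4437, 2007.

[5] S.-M. Choo and Y.-H. Kim, "Convergence of a belief propagation algorithm for biological networks," *Discrete Dynamics in Nature and Society*, 2019.

[6] B. Simon, "A remark on Dobrushin's uniqueness theorem," *Communications in Mathematical Physics*, vol. 68, no. 2, pp. 183–185, 1979.

[7] M. A. Khamsi and W. A. Kirk, *An Introduction to Metric Spaces and Fixed Point Theory*, John Wiley & Sons, New York, NY, USA, 2001.
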